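# Saddle-point dynamics without saddle points, with application to an overloaded linearized optimal power flow problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies the projected saddle-point dynamics of an augmented Lagrangian for a finite-dimensional convex program with continuously differentiable data. We do not assume feasibility, existence of multipliers, strict convexity, or strict complementary slackness. We show that the constraint violation and the dual velocity always converge to the violation vector of least norm. If the cheapest of the least-violating points form a nonempty bounded set, then every primal trajectory converges to this set, and the violation approaches its limit at rate $O(t^{-1/2})$. Examples show that the exponent is optimal, that boundedness cannot be dropped, and that convergence to a single point can fail. For the linearized optimal power flow problem with convex differentiable costs, we deduce that two known distributed dynamics converge to a single cheapest least-violation dispatch after any change in load.**

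## I. Introduction

Saddle-point dynamics are attractive for dispatching generators because each bus can run them with local data. Their analysis, however, starts from a saddle point, and the buses cannot check beforehand that one exists. A large change in load may make the dispatch problem infeasible. Even a feasible convex problem may lack Lagrange multipliers if its constraints are nonlinear. In both cases the dynamics have no equilibrium, and the usual Lyapunov function, the distance to a saddle point, is unavailable. Our aim is to determine what the dynamics compute in these situations.

*Literature review:* Saddle-point dynamics converge when a saddle point exists and the cost is strictly convex [2], [3]. Cherukuri, Domínguez-García, and Cortés [1] replace strict convexity by a one-sided penalty on the constraint violation. Their main result, [1, Theorems 4.1 and A.2], assumes a primal-dual solution that satisfies strict complementary slackness. Hauswirth et al. [4] prove convergence for the same kind of augmentation under Slater's condition and strict complementary slackness, without primal projection. They leave open whether strict complementary slackness can be relaxed. Other augmentations avoid this condition [5], [6], [7], but those results also presuppose a saddle point.

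Infeasible problems are better understood for discrete-time methods. The method of multipliers solves the closest feasible problem under suitable hypotheses [8], [9], [10]. In particular, Andrews, Carpentier, and Taylor [10] establish this without multipliers when the data have no common recession direction, and they obtain an $O(k^{-1/2})$ rate for the violation. We borrow the closest feasible problem from these works. Their analysis does not transfer to our setting: it views each iteration, which minimizes the augmented Lagrangian, as a proximal step on the dual function. Infeasibility certificates are also known for the primal-dual hybrid gradient method on linear programs [11], and for a consensus-based dynamics for economic dispatch [12].

*Statement of contributions:* Our main result is Theorem A.1, which treats the dynamics of [1] for a general convex program with continuously differentiable data. It has three consequences.

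- With no further hypothesis, the velocity converges, and its dual part identifies the least achievable violation.
- If the closest feasible problem has a nonempty bounded solution set, then the primal trajectory converges to that set, with residuals of order $t^{-1/2}$. No multiplier needs to exist.
- If that problem has a solution and a multiplier, then the primal trajectory converges to a point. For feasible problems, this removes strict complementary slackness from [1] and [4].

The key step, Lemma A.4, bounds the residuals by the excursion of the primal variable alone, even though the dual variable may diverge. As in [1], the general theory is in the Appendix. Section IV applies it to the linearized optimal power flow (ℓOPF) problem.

## II. Preliminaries

This section collects notation and the facts on monotone dynamics that we use.

*1) Notation:* We write $\|\cdot\|$ for the 2-norm, $(u;w)$ for concatenation, and $[\cdot]^+$ for the componentwise positive part. For a closed convex set $\mathcal K$, $N_{\mathcal K}(x)$ is the normal cone at $x$, and $\Pi_{\mathcal K}(x,\xi)$ is the projection of $\xi$ onto the tangent cone at $x$. The vector $\pi=\Pi_{\mathcal K}(x,\xi)$ satisfies $\xi-\pi\in N_{\mathcal K}(x)$ and $\langle\xi,\pi\rangle=\|\pi\|^2$. We abbreviate $[a]^+_b=\Pi_{\mathbb R^m_{\ge0}}(b,a)$. If $\omega$ is the least-norm point of a closed convex set $\mathcal W$, then
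$$\langle\omega,\xi-\omega\rangle\ge0,\qquad \|\xi-\omega\|^2\le\|\xi\|^2-\|\omega\|^2,\qquad\text{for all }\xi\in\mathcal W.\tag{1}$$

*2) Monotone projected dynamical systems:* Let $\mathcal Z\subset\mathbb R^k$ be nonempty, closed, and convex. Let $V:\mathcal Z\to\mathbb R^k$ be continuous with $-V$ monotone. Then $\mathcal T=-V+N_{\mathcal Z}$ is maximal monotone [13, Theorem 3]. Hence its graph is closed, and the closure of its range is convex [14, Theorem 2.2, applied to $\mathcal T^{-1}$].

By [14, Theorem 3.1], the system $\dot z=\Pi_{\mathcal Z}(z,V(z))$ has a unique Lipschitz solution on $[0,\infty)$ from each point of $\mathcal Z$, with the following properties.

- The right derivative, denoted $\dot z(t)$, satisfies the equation for every $t$ and is the least-norm element of $-\mathcal T(z(t))$.
- The speed $\|\dot z(t)\|$ is nonincreasing.
- The distance between any two solutions is nonincreasing.

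## III. Problem Statement

We recall the ℓOPF problem of [1]. A power network is at a steady state that respects its generation and line limits, and the load changes by $\Delta\ell$. The unknown $\Delta x=(\Delta u;\Delta\theta;\Delta f)$ collects the changes in generation, phase angles, and line flows. The problem is
$$\text{minimize } c(\Delta u)\quad\text{subject to}\quad A_1\Delta x\le b_1,\quad A_2\Delta x=b_2.\tag{2}$$
The inequalities are the lower and upper limits on each generator and each flow. The equalities are the power balance at each bus and the linearized relations between flows and angles. We take the cost $c$ to be convex and continuously differentiable on the whole space. The polyhedron $\mathcal F_{pp}=\{\Delta x\mid A_1\Delta x\le b_1\}$ contains the origin.

Unlike [1], we do not assume that (2) is feasible. We consider two relaxations.

- *Soft limits.* Among the minimizers of $\|([A_1\Delta x-b_1]^+;A_2\Delta x-b_2)\|$ over the whole space, let $\mathcal F^*_s$ be the set of those with least cost.
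- *Hard limits.* Among the minimizers of $\|A_2\Delta x-b_2\|$ over $\mathcal F_{pp}$, let $\mathcal F^*_h$ be the set of those with least cost.

In each case all minimizers have the same violation vector (see the Appendix), which we denote $\nu_s$ and $\nu_h$, respectively. These vectors vanish if and only if (2) is feasible, and then both sets equal the solution set of (2).

*Lemma 3.1: (Existence of least-violation dispatches):* The sets $\mathcal F^*_s$ and $\mathcal F^*_h$ are nonempty.

*Proof:* In either case, the shifts of the right-hand side that make the constraints consistent form a polyhedron. The least violation is therefore attained, and the points attaining it form a polyhedron. The projection of this polyhedron onto the $\Delta u$ coordinates is a polyhedron, and it is bounded because of the (shifted) generator limits. Thus $c$ attains its minimum there. ∎

## IV. Distributed Algorithmic Solutions

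Here we analyze the two dynamics of [1], without modification, for an arbitrary change in load.

### A. Saddle-point dynamics for augmented Lagrangian

With $\phi(s)=e^s-1$ applied componentwise, let
$$L_{\rm aug}=c(\Delta u)+\lambda^\top(A_1\Delta x-b_1)+\mu^\top(A_2\Delta x-b_2)+\|\phi([A_1\Delta x-b_1]^+)\|^2+\|A_2\Delta x-b_2\|^2,$$
and consider
$$\Delta\dot x=-\nabla_{\Delta x}L_{\rm aug},\qquad\dot\lambda=[A_1\Delta x-b_1]^+_\lambda,\qquad\dot\mu=A_2\Delta x-b_2.\tag{3}$$

*Theorem 4.1: (Convergence of (3) for every load):* Along any solution of (3) with $\lambda(0)\ge0$, $\Delta x(t)$ converges to a point of $\mathcal F^*_s$, the vector $(\lambda(t);\mu(t))-t\nu_s$ converges, and
$$\|\Delta\dot x(t)\|+\|(\dot\lambda(t);\dot\mu(t))-\nu_s\|=O(t^{-1/2}).$$
If (2) is feasible, the solution converges to a primal-dual solution of (2).

*Proof:* Let $\chi(s)=\phi([s]^+)^2-([s]^+)^2$. This function is convex and continuously differentiable, because $\chi'(0)=0$ and $\chi''(s)=4e^{2s}-2e^s-2\ge0$ for $s>0$. The dynamics (3) is (A.3) with $\mathcal K$ the whole space, $h=A_1\Delta x-b_1$, $\rho=2$, and cost $f=c+\sum_i\chi(h_i)$.

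The added term $\sum_i\chi(h_i)$ is constant on the least-violation set. It also has zero gradient at feasible points. Hence it changes neither $\mathcal F^*_s$ nor, when (2) is feasible, the primal-dual solutions. The result follows from Lemma 3.1 and Theorem A.1(ii) and (iv). ∎

### B. Saddle-point dynamics for modified Lagrangian

Let $L_{\rm mod}=c(\Delta u)+\mu^\top(A_2\Delta x-b_2)+\frac12\|A_2\Delta x-b_2\|^2$, and consider
$$\Delta\dot x=\Pi_{\mathcal F_{pp}}(\Delta x,-\nabla_{\Delta x}L_{\rm mod}),\qquad\dot\mu=A_2\Delta x-b_2.\tag{4}$$

*Theorem 4.2: (Convergence of (4) for every load):* Along any solution of (4) with $\Delta x(0)\in\mathcal F_{pp}$, $\Delta x(t)$ converges to a point of $\mathcal F^*_h$, the vector $\mu(t)-t\nu_h$ converges, and $\|\Delta\dot x(t)\|+\|\dot\mu(t)-\nu_h\|=O(t^{-1/2})$.

*Proof:* Apply Lemma 3.1 and Theorem A.1(ii) and (iv) with $\mathcal K=\mathcal F_{pp}$, $m=0$, and $\rho=1$. ∎

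*Remark 4.3: (Distributed detection of infeasibility):* In the implementation of [1, Remark 4.2], each multiplier is stored at one bus. That bus obtains the corresponding entry of $\nu_s$ or $\nu_h$ as the limiting slope of the multiplier, with no additional communication. •

## V. Example

Consider one generator and one load joined by a lossless line with unit coefficients and ample capacity. The residuals of the four equalities are
$$\Delta f^{(1)}-\Delta u,\qquad\Delta\ell-\Delta f^{(2)},\qquad\Delta\theta_{12}-\Delta f^{(1)},\qquad\Delta f^{(2)}-\Delta\theta_{12}.$$
They add up to $\Delta\ell-\Delta u$. Suppose $\Delta\ell$ exceeds the spare generation capacity by $\delta>0$. Under (4), the generator converges to its upper limit and each of the four multiplier slopes tends to $\delta/4$. Under (3), the generation limit is relaxed as well, and five slopes tend to $\delta/5$. Either bus can therefore recover the shortfall. Since the physical equations are among those relaxed, the limit is a diagnosis of the overload and not an operating point.

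## VI. Conclusions

We have shown that augmented saddle-point dynamics solve the closest feasible convex problem whenever its solution set is nonempty and either is bounded or admits a multiplier. This covers every instance of the ℓOPF problem considered here. We have not characterized which problems with an unbounded solution set and no multiplier yield convergence of the primal trajectory. Time-varying loads and discretized dynamics also remain to be studied.

## Appendix

Let $\mathcal K\subset\mathbb R^n$ be nonempty, closed, and convex. Let $f,h_1,\dots,h_m$ be convex and continuously differentiable on an open convex set containing $\mathcal K$. Let $A\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$, and $q=m+p\ge1$. Consider
$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)\le0,\quad Ax=b,\quad x\in\mathcal K.\tag{A.1}$$
Set $G(x)=(h(x);Ax-b)$ and $\mathcal Y=\mathbb R^m_{\ge0}\times\mathbb R^p$. The *violation* at $x$ is
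$$r(x)=\operatorname{proj}_{\mathcal Y}G(x)=([h(x)]^+;Ax-b).$$
Write $u\preceq u'$ if $u_i\le u'_i$ for $i\le m$ and $u_i=u'_i$ for $i>m$. This relation implies $\langle y,u\rangle\le\langle y,u'\rangle$ for $y\in\mathcal Y$, and $\|\operatorname{proj}_{\mathcal Y}u\|\le\|u'\|$.

The set $\mathcal U=\{u\mid G(x)\preceq u\text{ for some }x\in\mathcal K\}$ is convex. Let $\nu$ be the least-norm point of its closure. Since $\operatorname{proj}_{\mathcal Y}$ maps $\mathcal U$ into itself without increasing norms, $\nu\in\mathcal Y$. Moreover, $\|\nu\|=\inf_{\mathcal K}\|r\|$, and uniqueness of $\nu$ gives
$$\mathcal X:=\{x\in\mathcal K\mid G(x)\preceq\nu\}=\{x\in\mathcal K\mid r(x)=\nu\}=\operatorname{argmin}_{\mathcal K}\|r\|.$$
By (1), $\langle\nu,G(x)\rangle\ge\|\nu\|^2$ on $\mathcal K$, so a nonzero $\nu$ certifies infeasibility. The *closest feasible problem* is
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal X.\tag{A.2}$$
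It coincides with (A.1) when the latter is feasible. Let $\mathcal X^*$ be its solution set and $f^*$ its value. A *multiplier* of (A.2) is a vector $y^*\in\mathcal Y$ with $f(x)+\langle y^*,G(x)-\nu\rangle\ge f^*$ for all $x\in\mathcal K$.

Fix $\rho>0$ and let $L(x,y)=f(x)+\langle y,G(x)\rangle+\frac\rho2\|r(x)\|^2$. The dynamics for $z=(x;y)\in\mathcal K\times\mathcal Y$ is
$$\dot x=\Pi_{\mathcal K}(x,-\nabla_xL(x,y)),\qquad\dot y=\Pi_{\mathcal Y}(y,G(x)),\tag{A.3}$$
where $\nabla_xL=\nabla f+DG^\top(y+\rho r)$. Since $L$ is convex-concave and continuously differentiable, Section II applies. The dynamics (A.13) of [1] is the case $\mathcal K=\mathbb R^n$, $h=\phi\circ g$, $\rho=2$.

***Theorem A.1: (Asymptotic behavior of (A.3)):*** Let $z=(x;y)$ be any trajectory of (A.3), and set $w(t)=y(t)-t\nu$.

**(i)** There is $d\in\mathbb R^n$, independent of the trajectory, such that $\dot z(t)\to(d;\nu)$, $r(x(t))\to\nu$, and $f(x(t))/t\to-\|d\|^2$.

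**(ii)** If $x(\cdot)$ is bounded, then $\mathcal X^*\ne\emptyset$, $\operatorname{dist}(x(t),\mathcal X^*)\to0$, $f(x(t))\to f^*$, $\|w(t)\|=o(t^{1/2})$, and
$$\|\dot x(t)\|+\|\dot y(t)-\nu\|+\|r(x(t))-\nu\|=O(t^{-1/2}).$$

**(iii)** If $\mathcal X^*$ is nonempty and bounded, then $x(\cdot)$ is bounded, so the conclusions of (ii) hold.

**(iv)** If $\mathcal X^*\ne\emptyset$ and (A.2) has a multiplier, then $x(t)$ converges to a point of $\mathcal X^*$. If in addition $\nu=0$, then $z(t)$ converges to a primal-dual solution of (A.1). If $\mathcal X^*\neq\emptyset$, $\mathcal K$ is polyhedral, and $h$ is affine, then a multiplier exists and $w(t)$ converges as well.

The implied constants depend on the problem, on $\rho$, and on the initial condition. The proof rests on three lemmas.

We first record some identities. The componentwise form of $\Pi_{\mathcal Y}$ gives
$$G(x)\preceq\dot y,\qquad\langle y,G(x)\rangle=\langle y,\dot y\rangle,\qquad r(x)=\operatorname{proj}_{\mathcal Y}\dot y.\tag{A.4}$$
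In particular $\dot y\in\mathcal U$, so (1) yields $\sigma(t):=\langle\nu,\dot w(t)\rangle\ge0$. The function
$$e(t):=\|\dot z\|^2-\|\nu\|^2=\|\dot x\|^2+\|\dot w\|^2+2\sigma$$
is therefore nonnegative, and it is nonincreasing by Section II. By the chain rule, for almost all $t$,
$$\tfrac{d}{dt}L(z(t))=\|\dot y\|^2-\|\dot x\|^2.\tag{A.5}$$

*Lemma A.2: (Two-point inequalities):* Let $z,z'\in\mathcal K\times\mathcal Y$ have velocities $\dot z,\dot z'$ under (A.3), and write $r=r(x)$, $r'=r(x')$. Then
$$L(x',y)-L(z)\ge-\langle\dot x,x'-x\rangle+\tfrac\rho2\|r'-r\|^2,\tag{A.6}$$
$$L(z')-L(z)\ge\langle\dot y',y'-y\rangle-\langle\dot x,x'-x\rangle+\tfrac\rho2\|r'-r\|^2.\tag{A.7}$$

*Proof:* Since $\langle r,r\rangle=\langle r,G(x)\rangle$ and $\langle r,r'\rangle\ge\langle r,G(x')\rangle$, we have
$$\tfrac12\|r'\|^2-\tfrac12\|r\|^2\ge\langle r,G(x')-G(x)\rangle+\tfrac12\|r'-r\|^2.$$
The function $f+\langle y+\rho r,G(\cdot)\rangle$ is convex, because $y+\rho r\in\mathcal Y$. Hence
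$$L(x',y)-L(z)\ge\langle\nabla_xL(z),x'-x\rangle+\tfrac\rho2\|r'-r\|^2.$$
Now (A.6) follows from $-\nabla_xL(z)-\dot x\in N_{\mathcal K}(x)$. By (A.4) at $z'$,
$$L(z')-L(x',y)=\langle y'-y,G(x')\rangle\ge\langle y'-y,\dot y'\rangle.$$
Adding this to (A.6) gives (A.7). ∎

The penalty damps only positive violations. The next result turns this one-sided damping into control of the whole dual velocity. We write $r(t)$ for the locally Lipschitz function $r(x(t))$.

*Lemma A.3: (Control of the dual velocity):* Let $T,s\ge0$, $H>0$, and $u\in\mathcal Y$, and let $I\subset[0,\infty)$ be a compact interval. With $[\cdot]^+$ acting on all $q$ components,

(a) $\displaystyle\int_T^\infty\|\dot r\|^2\le\frac{e(T)}{2\rho}$;

(b) $\displaystyle\|[\dot y(s)-u]^+\|\le\Big\|\frac{y(s+H)-y(s)}H-u\Big\|+\Big(H\int_s^{s+H}\|\dot r\|^2\Big)^{1/2}$;

(c) $\displaystyle\int_I\|\dot y-u\|^2\le\sqrt q\,\sup_I\|\dot y-u\|\,\Big(2\int_I\|[\dot y-u]^+\|+\Big\|\int_I(\dot y-u)\Big\|\Big)$.

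*Proof:* (a) Adding (A.7) to its version with $z$ and $z'$ exchanged gives $\langle\dot z'-\dot z,z'-z\rangle\le-\rho\|r'-r\|^2$. Thus, for $\tau>0$ and $T'>T$,
$$2\rho\int_T^{T'}\|r(s+\tau)-r(s)\|^2ds\le\|z(T+\tau)-z(T)\|^2-\|z(T'+\tau)-z(T')\|^2.$$
The first term on the right is at most $\tau^2\|\dot z(T)\|^2$. The subtracted term is at least $\tau^2\|\nu\|^2$, because averages of $\dot y$ lie in the closure of $\mathcal U$. Divide by $\tau^2$, let $\tau\to0$ using Fatou's lemma, and let $T'\to\infty$.

(b) Let $\kappa_i=\int_s^{s+H}|\dot r_i|$. If $i\le m$ and $r_i(s)\le\kappa_i$, then $\dot y_i(s)-u_i\le r_i(s)\le\kappa_i$. Otherwise, either $i>m$ or $r_i>0$ throughout $[s,s+H]$. Then $\dot y_i=r_i$ on this interval, so $\dot y_i(s)$ is within $\kappa_i$ of its average there. In both cases,
$$[\dot y_i(s)-u_i]^+\le\Big|\frac{y_i(s+H)-y_i(s)}H-u_i\Big|+\kappa_i.$$
The claim follows because $\sum_i\kappa_i^2\le H\int_s^{s+H}\|\dot r\|^2$.

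(c) For $\xi\in\mathbb R^q$, we have $\|\xi\|^2\le\|\xi\|\sum_i|\xi_i|$ and $\sum_i|\xi_i|=2\sum_i[\xi_i]^+-\sum_i\xi_i$. Take $\xi=\dot y-u$, bound the factor $\|\xi\|$ by its supremum, integrate, and use the Cauchy-Schwarz inequality. ∎

*Proof of Theorem A.1(i):* Let $\mathcal T$ be the maximal monotone operator of (A.3). Let $\omega=(d;u)$ be the least-norm point of the convex set $\mathcal W=\operatorname{cl}(-\operatorname{range}\mathcal T)$.

*Step 1: averages of the velocity.* This step is the classical argument of Pazy [15]. If $\xi\in-\mathcal T(z')$, then the trajectory from $z'$ has speed at most $\|\xi\|$. Hence, for all $s\ge0$,
$$\|z(s+H)-z(s)\|\le\|z(H)-z(0)\|\le2\|z(0)-z'\|+H\|\xi\|.$$
Averages of $\dot z$ lie in $\mathcal W$, and $\|\xi\|$ can be taken arbitrarily close to $\|\omega\|$. By (1),
$$\eta(H):=\sup_{s\ge0}\Big\|\frac{z(s+H)-z(s)}H-\omega\Big\|\to0\quad\text{as }H\to\infty.$$
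In particular, $z(t)/t\to\omega$ and $u\in\mathcal Y$.

*Step 2: the velocity itself.* By Lemma A.3(a) and (b), $\limsup_{s\to\infty}\|[\dot y(s)-u]^+\|\le\eta(H)$ for every $H$. This limit superior is therefore zero. Lemma A.3(c) then gives $\frac1t\int_0^t\|\dot y-u\|^2\to0$.

Let $S=\lim_{t\to\infty}\|\dot z(t)\|$. By (A.5), $L(z(t))/t\to2\|u\|^2-S^2$. Choose $t_k\to\infty$ with $\dot y(t_k)\to u$. Apply (A.7) to $z(s)$ and $z(t_k)$, divide by $t_k$, and pass to the limit to obtain
$$2\|u\|^2-S^2\ge\|u\|^2-\langle\dot x(s),d\rangle\quad\text{for all }s\ge0.$$
Averaging over $s\in[0,t]$ and letting $t\to\infty$ yields $S^2\le\|\omega\|^2$. Since $\dot z(t)\in\mathcal W$, (1) gives $\dot z(t)\to\omega$. Consequently $r(x(t))\to u$ by (A.4), and $L(z(t))/t\to\|u\|^2-\|d\|^2$.

*Step 3: identification of the limit.* Fix $x'\in\mathcal K$, divide (A.6) by $t$, and let $t\to\infty$. This gives $\langle u,G(x')\rangle\ge\|u\|^2$. Therefore $\langle u,u'\rangle\ge\|u\|^2$ for every $u'\in\mathcal U$. As $u\in\operatorname{cl}\mathcal U$, we conclude that $u=\nu$. Finally, $f(x)=L(z)-\langle y,\dot y\rangle-\frac\rho2\|r\|^2$, so $f(x(t))/t\to-\|d\|^2$. ∎

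To study the cost, we introduce the shifted Lagrangian value
$$\Lambda(t)=L(z(t))-\langle\nu,y(t)\rangle-\tfrac\rho2\|\nu\|^2.$$
For every $x'\in\mathcal X$,
$$f(x)+\langle w,\dot w\rangle+t\sigma\ \le\ \Lambda(t)\ \le\ f(x')-\langle\dot x,x-x'\rangle.\tag{A.8}$$
The lower bound follows from (A.4), from $\|r\|\ge\|\nu\|$, and from $\langle y,\dot w\rangle=\langle w,\dot w\rangle+t\sigma$. The upper bound follows from (A.6), since $G(x')\preceq\nu$ and $r(x')=\nu$.

The term $\langle w,\dot w\rangle$ in (A.8) is the main obstacle, because $w$ may be unbounded. The next lemma shows that $\dot w$ decays fast enough to compensate.

*Lemma A.4: (Residuals are controlled by the primal excursion):* Suppose $\bar x\in\mathcal X$ satisfies $\liminf_{t\to\infty}f(x(t))\ge f(\bar x)$, and let $X(t)=\max_{s\le t}\|x(s)-\bar x\|$. Then $\|w(t)\|=o(t^{1/2})$, and there is a constant $C$ such that
$$e(t)\le C\,\frac{1+X(t)^2}{t}\quad\text{for }t\ge1.\tag{A.9}$$
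Moreover, for each $x'\in\mathcal X$, as $t\to\infty$,
$$f(x(t))-f(x')\le o(1)\,(1+X(t)).\tag{A.10}$$

*Proof:* Below, $C$ denotes constants that do not depend on $t$ or $T$.

*Step 1: growth of the state.* Let $R^2=\|x-\bar x\|^2+\|w\|^2$. Integrating (A.8) with $x'=\bar x$ gives
$$\tfrac12R(t)^2+\int_0^ts\,\sigma(s)\,ds\le\tfrac12R(0)^2+\int_0^t[f(\bar x)-f(x(s))]^+ds=o(t).\tag{A.11}$$
This proves the claim on $w$. Since $f(x(\cdot))$ is bounded below, (A.8) also gives $|\Lambda-f(\bar x)|\le C+R\sqrt e$.

Define $a(t)=\sqrt{t\,e(t)}$. Fix $T\ge1$, and abbreviate $a=a(T)$ and $X=X(2T)$. On $[T,2T]$ we then have
$$\|\dot x\|,\ \|\dot w\|\le a/\sqrt T,\qquad\|w\|\le C\sqrt T,\qquad|\Lambda-f(\bar x)|\le M:=C(1+a).$$
Set
$$I=[T,3T/2],\qquad\delta=\min\{1/2,\sqrt{\rho/q}/32\},\qquad H=\delta\sqrt T.$$
Since $H\le T/2$, every window $[s,s+H]$ with $s\in I$ lies in $[T,2T]$.

*Step 2: dual motion over a window.* For $s\le t$ in $[T,2T]$, we have $y(t)-y(s)=w(t)-w(s)+(t-s)\nu$. Hence (A.7) and $\sigma(t)\ge0$ give
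$$\Lambda(t)-\Lambda(s)\ge\langle\dot w(t),w(t)-w(s)\rangle-2Xa/\sqrt T.$$
Integrating over $t\in[s,s+H]$ yields
$$\tfrac12\|w(s+H)-w(s)\|^2\le\int_0^H\big(\Lambda(s+\tau)-\Lambda(s)\big)d\tau+2HXa/\sqrt T.$$
Now integrate over $s\in I$. The integral of $\Lambda(s+\tau)-\Lambda(s)$ reduces to two integrals of $\Lambda-f(\bar x)$ over intervals of length $\tau$, so it is at most $2\tau M$. Therefore
$$\int_I\Big\|\frac{w(s+H)-w(s)}H\Big\|^2ds\le2M+\frac{2Xa}\delta.\tag{A.12}$$

*Step 3: the dual velocity.* By Fubini's theorem and Lemma A.3(a),
$$\int_IH\int_s^{s+H}\|\dot r\|^2\,ds\le\frac{H^2e(T)}{2\rho}=\frac{\delta^2a^2}{2\rho}.$$
Combining this with (A.12) and Lemma A.3(b) for $u=\nu$ gives
$$J:=\Big(\int_I\|[\dot w]^+\|^2\Big)^{1/2}\le\Big(2M+\frac{2Xa}\delta\Big)^{1/2}+\frac{\delta a}{\sqrt{2\rho}}.$$
Lemma A.3(c) then yields
$$\int_I\|\dot w\|^2\le\sqrt q\,\frac a{\sqrt T}\big(\sqrt{2T}\,J+C\sqrt T\big)\le\sqrt{2q}\,aJ+Ca.$$

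*Step 4: a recursion.* By (A.5), $\dot\Lambda=\|\dot w\|^2+\sigma-\|\dot x\|^2$. Hence $e=2\|\dot w\|^2+3\sigma-\dot\Lambda$ almost everywhere. Also, $\int_I\sigma\le C$ by (A.11). As $e$ is nonincreasing,
$$a(2T)^2\le4\int_Ie\le8\sqrt{2q}\,aJ+C(1+a)\le\tfrac14a^2+Ca\,(1+a+Xa)^{1/2}+C(1+a).$$
The last step uses $8\delta\sqrt{q/\rho}\le1/4$. Two applications of Young's inequality give
$$a(2T)^2\le\tfrac12a(T)^2+C\big(1+X(2T)^2\big)\quad\text{for all }T\ge1.$$
The function $X(\cdot)$ is nondecreasing, and $a^2\le2e(0)$ on $[1,2]$. Iterating the recursion therefore proves (A.9).

Finally, (A.8) gives
$$f(x(t))-f(x')\le\big(R(t)+\|\bar x-x'\|\big)\sqrt{e(t)}.$$
Together with (A.9) and $R(t)=o(t^{1/2})$, this proves (A.10). ∎

*Proof of Theorem A.1(ii):* By (i), the cluster points of $x(\cdot)$ form a nonempty compact subset of $\mathcal X$. Let $\bar x$ minimize $f$ over this subset. Then $\liminf f(x(t))=f(\bar x)$, so Lemma A.4 applies, with $X(\cdot)$ bounded.

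By (A.10), every cluster point costs no more than any $x'\in\mathcal X$. All cluster points thus lie in $\mathcal X^*$, which proves the convergence claims. The bound on $w$ is part of Lemma A.4. The rate follows from (A.9), because $\|r(x)-\nu\|\le\|\dot y-\nu\|$ by (A.4). ∎

*Proof of Theorem A.1(iii):* Fix $\bar x\in\mathcal X^*$ and define
$$\Psi(x)=\max\{f(x)-f^*,\ \|\operatorname{proj}_{\mathcal Y}(G(x)-\nu)\|\}.$$
On $\mathcal K$, this function is convex, continuous, and nonnegative, and it vanishes exactly on $\mathcal X^*$. Choose $R_0$ so that $\mathcal X^*$ lies in the open ball of radius $R_0$ about $\bar x$. By compactness of the sphere and convexity, there is $c_0>0$ with
$$\Psi(x)\ge c_0\|x-\bar x\|\quad\text{for all }x\in\mathcal K\text{ with }\|x-\bar x\|\ge R_0.\tag{A.13}$$
Along the trajectory, the second entry of the maximum is at most $\|\dot y-\nu\|$, which tends to zero by (i).

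We claim that $\liminf f(x(t))\ge f^*$. Otherwise, $f(x(t_k))\le f^*-\epsilon$ for some $\epsilon>0$ and some $t_k\to\infty$. Then $\Psi(x(t_k))\to0$. By (A.13), a subsequence of $x(t_k)$ converges to a point of $\mathcal X^*$, which contradicts the continuity of $f$.

Lemma A.4 therefore applies, and (A.10) gives $\Psi(x(t))\le o(1)(1+X(t))$. If $x(\cdot)$ were unbounded, there would be $t_k\to\infty$ with $\|x(t_k)-\bar x\|=X(t_k)\to\infty$. This contradicts (A.13). ∎

*Proof of Theorem A.1(iv):* Let $y^*$ be a multiplier and $x'\in\mathcal X^*$. By (A.4), $f(x(t))\ge f^*-\langle y^*,\dot w\rangle$. Substituting this in (A.8) gives, for any $t_0\ge0$ and almost all $t\ge t_0$,
$$\tfrac12\tfrac d{dt}\big(\|x-x'\|^2+\|w+t_0\nu-y^*\|^2\big)\le-(t-t_0)\sigma\le0.\tag{A.14}$$
Taking $t_0=0$ shows that $x$ and $w$ are bounded. By (ii), all cluster points of $x$ lie in $\mathcal X^*$.

We now use Opial's argument [16]. If $x'$ and $x''$ are cluster points, then (A.14) shows that $\|x-x'\|^2-\|x-x''\|^2$ has a limit. This limit equals both $\|x'-x''\|^2$ and its negative, so $x'=x''$. Hence $x(t)$ converges to some $\bar x\in\mathcal X^*$.

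Suppose $\nu=0$. Then $z$ is bounded and $\dot z\to0$. Because $\mathcal T$ has closed graph, any cluster point of $z$ is an equilibrium, that is, a primal-dual solution of (A.1). The distance to it is nonincreasing, so $z$ converges to it.

Suppose instead that $\mathcal K$ is polyhedral and $h$ is affine, and write $B=DG$. A multiplier exists because the Karush-Kuhn-Tucker conditions are necessary under polyhedral constraints. Let $\bar w$ be a cluster point of $w$. For large $t$ we have $N_{\mathcal K}(x(t))\subset N_{\mathcal K}(\bar x)$, so (A.3) gives
$$-\dot x-\nabla f(x)-B^\top\big(w+\rho(r-\nu)\big)\in N_{\mathcal K}(\bar x)+\mathbb R_{\ge0}B^\top\nu.$$
The cone on the right is finitely generated, hence closed. Passing to the limit gives, for some $t_0\ge0$,
$$-\nabla f(\bar x)-B^\top(\bar w+t_0\nu)\in N_{\mathcal K}(\bar x).$$
Since $\bar x$ minimizes $\|r\|^2$ over $\mathcal K$, we have $-B^\top\nu\in N_{\mathcal K}(\bar x)$. The inclusion therefore persists when $t_0$ is increased.

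If $i\le m$ and $\nu_i=0$, then $w_i=y_i\ge0$. Hence $y^*:=\bar w+t_0\nu$ lies in $\mathcal Y$ for large $t_0$. If $G_i(\bar x)\ne\nu_i$, then $i\le m$ and $h_i(\bar x)<0=\nu_i$. In that case $y_i(t)=0$ for large $t$, and so $y^*_i=0$.

Thus $y^*$ satisfies stationarity and complementary slackness at $\bar x$, and it is a multiplier. By (A.14), $\|x-\bar x\|^2+\|w-\bar w\|^2$ is nonincreasing for $t\ge t_0$. It tends to zero along a sequence of times, so $w(t)\to\bar w$. ∎

We close with three examples that mark the limits of Theorem A.1. Each has $m=1$, $p=0$, and $\nu=0$, and we write $\lambda$ for $y$.

*Example A.5: (The exponent 1/2 is optimal):* Let $\mathcal K=\mathbb R$, $f=-x$, and $h=x^{2k}$ with $k\in\mathbb Z_{\ge1}$. By (iii), $x\to0$ and
$$\dot x=1-2k(\lambda+\rho x^{2k})x^{2k-1}\to0.$$
Hence $2k\lambda x^{2k-1}\to1$, and $\dot\lambda=x^{2k}\sim(2k\lambda)^{-2k/(2k-1)}$. Integrating shows that the violation has exact order $t^{-2k/(4k-1)}$ and the cost error has exact order $t^{-1/(4k-1)}$. Since $k$ is arbitrary, the exponent in (ii) cannot be improved, and no polynomial rate for the cost holds across all problems. •

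*Example A.6: (Boundedness of $\mathcal X^*$ cannot be dropped):* Let $\mathcal K=\{x\in\mathbb R^2\mid x_1\ge1\}$, $f=-x_2$, and $h=x_2^2/x_1$. Then $\mathcal X^*=[1,\infty)\times\{0\}$. Along any trajectory,
$$x_1\dot x_1=(\lambda+\rho h)h\ge\lambda\dot\lambda,$$
so $\lambda/x_1$ is bounded. If $x_2\to0$, then $\dot x_2=1-2x_2(\lambda+\rho h)/x_1\to1$, which is impossible. No primal trajectory converges to $\mathcal X^*$. •

*Example A.7: (Convergence to a point can fail):* This construction is in the spirit of the zigzagging central paths in [17]. Let $\mathcal K=[-1,1]\times[0,1]$, $h=x_2^2$, and $f=-x_2+\psi$, where
$$\psi(x)=\sum_{k\ge1}\gamma_k\big([x_2-\epsilon_k(2-(-1)^kx_1)]^+\big)^2,\qquad\gamma_k=2^{-k-2},\quad\epsilon_k=40^{-k}.$$
The function $\psi$ is convex and continuously differentiable, and $0\le\partial_2\psi\le x_2/2$ on $\mathcal K$. Here $\mathcal X^*=[-1,1]\times\{0\}$. By (iii), $x_2\to0$, and for large $t$,
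$$\dot x_2=1-\partial_2\psi-2(\lambda+\rho x_2^2)x_2\to0.$$
Thus $\lambda x_2\to1/2$, and $\lambda$ increases to infinity.

For large $k$, consider the time interval on which $\lambda$ rises from $1/(20\epsilon_k)$ to $1/(10\epsilon_k)$. On this interval $4\epsilon_k\le x_2\le12\epsilon_k$. Since $\dot\lambda=x_2^2$, the interval has length at least $1/(2880\epsilon_k^3)$. The terms of $\psi$ with index below $k$ vanish there, and so
$$(-1)^k\partial_1\psi\ge2x_2\Big(\frac{\gamma_k\epsilon_k}4-\sum_{j>k}\gamma_j\epsilon_j\Big)\ge\gamma_k\epsilon_k^2.$$
The product of this speed and the length of the interval is at least $\gamma_k/(2880\epsilon_k)$, which tends to infinity. Hence $x_1$ reaches $(-1)^{k+1}$ for every large $k$. Every point of $\mathcal X^*$ is therefore a cluster point of every primal trajectory. •
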